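\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cvx}{\mathrm{cvx}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\hS}{\widehat{\Sigma}}

\begin{document}

\title{\emph{\Large The Price of Geodesic Convexity when Shrinking\\ the Sample Covariance Matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalties which are convex in the log eigenvalues of a covariance matrix are geodesically convex, and give
estimators that are unique and easy to compute. We ask how much statistical accuracy this restriction costs.
The dimension $q$ and the sample size $n$ grow with $q/n \to c<1$, the loss is the Kullback--Leibler divergence, and the
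benchmark is the best nonlinear shrinkage rule for the true spectrum. We show that a single shape penalty, with no
tuning parameter, has limiting loss at most $\min\{3/(1-\sqrt c),\,50\}$ times that of the benchmark, for
\emph{every} population spectrum. Conversely, no orthogonally invariant geodesically convex penalty can guarantee a factor
below $3-\frac23\sqrt c$, even when it is chosen after seeing both the data and the true covariance matrix. The price of
convexity is thus bounded, and it tends to exactly three as $c \to 0$. We also find the smallest loss attainable
by such penalties for each spectrum, and show that the Frobenius penalties on the matrix logarithm have no finite
guarantee, however they are tuned.
\end{abstract}

\noindent
\textbf{Keywords:} geodesic convexity; Mar\v{c}enko--Pastur law; nonlinear shrinkage; oracle inequality; penalized covariance matrices.

\section{Introduction and Motivation} \label{Sec:Intro}
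Let $x_1,\ldots,x_n$ be a sample from $N_q(0,\Sigma)$, and let $S_n=n^{-1}\sum_{i=1}^n x_ix_i^\tran$. When $q/n$ is not
negligible, the eigenvalues of $S_n$ are too dispersed. A standard remedy is to estimate $\Sigma$ by the minimizer of
\begin{equation} \label{eq:pen}
 l(\Sigma;S_n)+\Pi(\Sigma), \qquad \mbox{where} \quad l(\Sigma;S_n)=\tr(\Sigma^{-1}S_n)+\log\det\Sigma .
\end{equation}
Here any tuning constant is absorbed into the penalty $\Pi$. \cite{DT} and \cite{Yu} use penalties of the form
$\eta\|\log\Sigma-mI\|_F^2$. \cite{TY19} place these in a general class. They prove that an orthogonally invariant
penalty is geodesically convex (g-convex) exactly when it is a convex symmetric function of the logarithms of the eigenvalues
$\lambda_1\ge\cdots\ge\lambda_q$ of $\Sigma$, and they deduce that \eqref{eq:pen} is then a convex problem in $q$
variables. They recommend shape penalties, i.e.\ those unaffected by rescaling $\Sigma$. The same class of penalties is used to
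regularize M-estimators of scatter \citep{Wiesel,DuT}.

This theory concerns existence, uniqueness and computation, and the comparisons between penalties in \cite{TY19} are
empirical. Two statistical questions remain. Which g-convex penalty should one use when nothing is known about $\Sigma$?
And how much is lost by requiring g-convexity at all? We study both under the loss
\begin{equation} \label{eq:KL}
 \KL(\hS)=q^{-1}\{l(\hS;\Sigma)-l(\Sigma;\Sigma)\},
\end{equation}
which is the population version of the validation criterion by which the above penalties are tuned.

Suppose $q/n\to c\in(0,1)$ and that the spectrum of $\Sigma$ has a limiting distribution $H$. The best rule for shrinking the
sample eigenvalues is then known \citep{LP,LW}. We call it the oracle and denote its limiting loss by $R^*(H)$.
Let $R_\cvx(H)$ be the smallest limiting loss attainable with orthogonally invariant g-convex penalties, which may depend on
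$\Sigma$ and on the data. Finally, let $R_\MP(H)$ be the limiting loss for the one shape penalty
\begin{equation} \label{eq:MP}
 \Pi_\MP(\Sigma)=\sum_{j=1}^q (w_j-1)\log\lambda_j ,
\end{equation}
where $w_1\ge\cdots\ge w_q$ are the averages of the Mar\v{c}enko--Pastur quantile function, with ratio $q/n$, over $q$ intervals
of equal length. Our main result is that, with suprema over all non-degenerate $H$,
\begin{equation} \label{eq:main}
 3-\tfrac23\sqrt c\ \le\ \sup_H\frac{R_\cvx(H)}{R^*(H)}\ \le\ \sup_H\frac{R_\MP(H)}{R^*(H)}\ \le\
 \min\Big\{\frac{3}{1-\sqrt c},\,50\Big\}.
\end{equation}
So g-convexity costs a bounded factor, whatever the shape or the condition number of the spectrum. As $c\to0$
the factor is three, and a fixed penalty has as good a worst case as a penalty designed with full knowledge of $\Sigma$. For the
penalties $\eta\|\log\Sigma-mI\|_F^2$ and their shape version, the corresponding supremum is infinite.

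The penalty \eqref{eq:MP} is not new. Up to the discretization of the weights, it is the eigenvalue lasso with
Mar\v{c}enko--Pastur weights of \cite{TY20}, with its tuning constant set to one. Nor is it new that convex penalties can be
suboptimal. \cite{CM} characterize the gap in linear regression, and our Theorem \ref{Thm:cvx} is in the same spirit. For
denoising a square matrix of fixed rank, \cite{GD} find that the worst case loss of soft thresholding is three times that of the
best shrinker, and the mechanism behind our lower bound is the same as theirs. For covariance matrices, \cite{DGJ} give exact
losses when all but finitely many eigenvalues are equal. The main contribution here is the upper bound in
\eqref{eq:main}, which holds spectrum by spectrum with no low rank structure, and which shows that for small $c$ nothing is
appreciably worse than the low rank case. We know of no earlier bound of this kind for a penalized covariance estimator. It rests on a
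new inequality for the Mar\v{c}enko--Pastur equation, Lemma \ref{Lem:key}.

Section \ref{Sec:Oracle} sets up the asymptotic framework and determines $R_\cvx(H)$. The upper bound is the subject of section
\ref{Sec:Shape}, and section \ref{Sec:Price} states the main theorem along with its limitations. The example in section
\ref{Sec:Ex} supplies the lower bound and exhibits the failure of the Frobenius penalties. All proofs are collected in the appendix.

\section{Geodesically Convex Penalties and the Oracle} \label{Sec:Oracle}
Write $S_n=\sum_j d_jp_jp_j^\tran$ with $d_1\ge\cdots\ge d_q>0$ and $p_1,\ldots,p_q$ orthonormal. Every estimator considered
here has the form
\begin{equation} \label{eq:form}
 \hS=\sum_{j=1}^q (d_j/u_j)\,p_jp_j^\tran ,
\end{equation}
and we refer to the $u_j>0$ as its \emph{divisors}. From now on, a g-convex penalty means a finite, non-negative, orthogonally
invariant g-convex function. By Theorem 3.1 of \cite{TY19}, these are the functions
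$\Pi(\Sigma)=\Phi(\log\lambda_1,\ldots,\log\lambda_q)$ with $\Phi\ge0$ convex and symmetric. By their Lemma 2.2 and Theorem 5.1,
the minimizer of \eqref{eq:pen} is $\sum_j e^{\widehat a_j}p_jp_j^\tran$, where $\widehat a_1\ge\cdots\ge\widehat a_q$ minimizes
$\sum_j(d_je^{-a_j}+a_j)+\Phi(a)$. Convexity imposes the following constraint.
\begin{lemma} \label{Lem:mono}
The divisors produced by a g-convex penalty satisfy $u_1\ge\cdots\ge u_q$.
\end{lemma}

Throughout, $q/n\to c\in(0,1)$, the eigenvalues of $\Sigma$ stay in some compact subset of $(0,\infty)$, and their empirical
distribution converges to $H$. Put $w_\pm=(1\pm\sqrt c)^2$. Normality enters only through three published facts, each of which
holds almost surely.
\begin{itemize}
\item[(F1)] The spectral distribution of $W=\Sigma^{-1/2}S_n\Sigma^{-1/2}$ converges to the Mar\v{c}enko--Pastur law, with density
$\{(w_+-y)(y-w_-)\}^{1/2}/(2\pi cy)$ on $[w_-,w_+]$. The extreme eigenvalues of $W$ converge to $w_\pm$ \citep{BY}.
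\item[(F2)] The spectral distribution of $S_n$ converges to a law $F$, determined by $c$ and $H$, with a continuous density $f$
and compact support in $(0,\infty)$. The function $\Gamma(z)=1+c\int y(z-y)^{-1}dF(y)$, $\im z>0$, extends continuously to
the real axis. For $\im z>0$, the point $\omega=z/\Gamma(z)$ has $\im\omega>0$, and
\begin{equation} \label{eq:MPeq}
 \Gamma=1+c\int\frac{t}{\omega-t}\,dH(t).
\end{equation}
See \cite{Sil} and \cite{SC}, in whose notation $-1/\omega$ is the companion Stieltjes transform.
\item[(F3)] The measure with mass $p_j^\tran\Sigma p_j/q$ at each $d_j$ converges weakly to $y|\Gamma(y)|^{-2}dF(y)$
\citep[Theorem 4]{LP}.
\end{itemize}

It is convenient to index eigenvalues by their relative rank $s\in(0,1)$. We identify a vector $(u_1,\ldots,u_q)$ with the step
function $u^{(q)}(s)=u_{\lceil qs\rceil}$. Let $y(s)$ and $w(s)$ be the decreasing quantile functions of $F$ and of the
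Mar\v{c}enko--Pastur law, and let $\xi(s)=|\Gamma(y(s))|^2$. It is shown in the appendix that $w_-\le\xi\le w_+$. With
$\rho(r)=r-1-\log r$, define
\begin{equation} \label{eq:R}
 R^*(H)=\int_0^1\log(w/\xi)\,ds, \qquad R(u)=R^*(H)+\int_0^1\rho(u/\xi)\,ds .
\end{equation}
\begin{lemma} \label{Lem:limit}
On the event where \emph{(F1)--(F3)} hold, the following are true along any subsequence. \\[2pt]
(i) If the divisors stay in a compact subset of $(0,\infty)$ and $u^{(q)}\to u$ in measure, then $\KL(\hS)\to R(u)$. \\
(ii) If $u^{(q)}\to u$ pointwise in $[0,\infty]$, then $\liminf\KL(\hS)\ge R(u)$.
\end{lemma}
The oracle therefore uses the divisors $|\Gamma(d_j)|^2$, and its limiting loss is $R^*(H)$. This is the optimal rule of
\cite{LW} for the loss \eqref{eq:KL}, which they call the inverse Stein's loss. The function $\xi$ need not be monotone, so Lemma
\ref{Lem:mono} is an obstacle to matching the oracle. It turns out to be the only one.

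\begin{theorem} \label{Thm:cvx}
Let $\zeta^*$ be the derivative of the greatest convex minorant of $s\mapsto\int_0^s1/\xi$, and put $R_\cvx(H)=R(1/\zeta^*)$.
Almost surely, every sequence of g-convex penalties, possibly depending on $\Sigma$ and on the data, has
$\liminf\KL(\hS)\ge R_\cvx(H)$. Some non-random sequence of g-convex penalties has $\KL(\hS)\to R_\cvx(H)$.
\end{theorem}
In particular, $R_\cvx(H)=R^*(H)$ if and only if $\xi$ is almost everywhere equal to a non-increasing function. This fails whenever
the support of $F$ is disconnected, because $\Gamma(y)$ is positive and strictly decreasing across a gap in the support.

\section{A shape penalty which needs no tuning} \label{Sec:Shape}
The weights in \eqref{eq:MP} are decreasing and sum to $q$, so $\Pi_\MP$ is a non-negative g-convex shape penalty. Let $\hS_\MP$ be
the resulting estimator. Its eigenvalues are the decreasing isotonic regression of the ratios $d_j/w_j$ with weights $w_j$.
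In words, each sample eigenvalue is divided by the value it would typically have if $\Sigma=I$, and adjacent violators are
then pooled. The first part of the next theorem says that the pooling has no effect in the limit.

\begin{theorem} \label{Thm:upper}
For every $c\in(0,1)$ and every $H$, \\[2pt]
(i) $\KL(\hS_\MP)\to R_\MP(H)\equiv R(w)=\int_0^1(w/\xi-1)\,ds$ almost surely, \\[2pt]
(ii) $R_\MP(H)\le 3(1-\sqrt c)^{-1}R^*(H)$, and \\[2pt]
(iii) $R_\MP(H)\le 50\,R^*(H)$.
\end{theorem}

The two losses being compared are the integrals of $w/\xi-1$ and of $\log(w/\xi)$. These integrands can change sign, and so they cannot
be compared directly. Instead we express both through the argument of $\Gamma$. Write $\Gamma(y(s))=\xi(s)^{1/2}e^{-i\alpha(s)}$, where
$0\le\alpha<\pi/2$, and let $\alpha_0(s)$ be this angle when $\Sigma=I$. Put
\[ k(\alpha)=\alpha-\sin\alpha\cos\alpha . \]
\begin{lemma} \label{Lem:oracle}
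$R^*(H)=2\int_0^1(\alpha\cot\alpha-\alpha_0\cot\alpha_0)\,ds$.
\end{lemma}
\begin{lemma} \label{Lem:key}
For almost every $s$,
\[ \int_0^s\Big(1-\frac{1-c}{\xi}\Big)\ \ge\ \frac{2\,k(\alpha(s))}{\pi c}, \]
with equality when $\Sigma=I$.
\end{lemma}
After an integration by parts, Lemma \ref{Lem:key} bounds $R_\MP$ by a weighted integral of $k(\alpha_0)-k(\alpha)$. For small $c$,
the two lemmas then read approximately
\[ R^*\approx\frac23\int_0^1(\alpha_0^2-\alpha^2)\,ds \qquad\mbox{and}\qquad
 R_\MP\lesssim\frac43\int_0^1\frac{\alpha_0^3-\alpha^3}{\alpha_0}\,ds , \]
and the constant three comes from the elementary inequality $2(1-r^3)\le3(1-r^2)$ for $0\le r\le1$. The proof in the appendix is the exact
form of this argument. Part (iii) is needed only for $c$ near one, and has a separate proof.

\section{The price of geodesic convexity} \label{Sec:Price}
Let $C_\cvx(c)$ be the smallest constant $C$ such that $R_\cvx(H)\le CR^*(H)$ for all $H$ with compact support in
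$(0,\infty)$. Define $C_\MP(c)$ likewise, and let
\[ \kappa(c)=1+\frac{\rho(w_+)}{c}=2+\frac{2\{\sqrt c-\log(1+\sqrt c)\}}{c}\ \ge\ 3-\tfrac23\sqrt c . \]
The function $\kappa$ decreases from $3$ to $4-2\log2\approx2.61$ on $(0,1)$. Theorems \ref{Thm:cvx} and \ref{Thm:upper}, together
with Theorem \ref{Thm:ex}(ii) below, give the main result.
\begin{theorem} \label{Thm:main}
For every $c\in(0,1)$,
\[ \kappa(c)\ \le\ C_\cvx(c)\ \le\ C_\MP(c)\ \le\ \min\Big\{\frac3{1-\sqrt c},\,50\Big\}. \]
In particular, $C_\cvx(c)\to3$ and $C_\MP(c)\to3$ as $c\to0$.
\end{theorem}
The supremum over $H$ is taken before $c\to0$. For small $c$, the theorem shows that the worst case cannot be improved by tuning, by
changing the form of the penalty, or by penalizing scale as well as shape.

The limit three also holds for Stein's loss. If $r_1,\ldots,r_q$ are the eigenvalues of $\hS^{-1}\Sigma$, then \eqref{eq:KL} is the
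average of $\rho(r_j)$ and Stein's loss is the average of $\rho(1/r_j)$. Neither is increased by truncating the divisors to the range of
the spectrum of $W$, and the divisors of $\hS_\MP$ already lie in $[w_q,w_1]$. For such divisors all $r_j$ are eventually
$1+O(\sqrt c)$, so the two losses agree up to a factor $1+O(\sqrt c)$, uniformly in $H$.

We have not determined the exact price at a fixed $c>0$. We conjecture that $C_\cvx(c)=C_\MP(c)=\kappa(c)$, and the constant $50$
should be read only as establishing boundedness. The case $c\ge1$ and penalized M-estimators are not covered by our proofs.

\section{An example: A few large eigenvalues} \label{Sec:Ex}
Let $H_{\epsilon,T}$ put mass $1-\epsilon$ at $1$ and mass $\epsilon$ at $T$, with $\epsilon$ small and $T$ large. The oracle
collapses the bulk of the sample eigenvalues, which requires a divisor near $w_+$ at the top of the bulk, and it leaves the large
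eigenvalues almost alone. By Lemma \ref{Lem:mono}, a g-convex penalty that collapses the bulk must divide the large eigenvalues by
about $w_+$ or more.

By a \emph{Frobenius penalty} we mean $\eta\|\log\Sigma-mI\|_F^2$, where $\eta\ge0$ and either $m$ is a number or
$m=q^{-1}\log\det\Sigma$. The numbers $\eta$ and $m$ may depend on the data and on the true covariance matrix. This includes all four
penalized estimators compared by \cite{TY19}, under any method of tuning. Let $R_S=\min_{a>0}\int_0^1\rho(a/w)\,ds>0$. By (F1), this is
the limiting loss of the best multiple of $S_n$, whatever $H$ may be.

\begin{theorem} \label{Thm:ex} \mbox{ } \\[2pt]
(i) $R^*(H_{\epsilon,T})\to-(1-\epsilon)\log(1-c\epsilon)$ as $T\to\infty$. \\[2pt]
(ii) $\liminf_{\epsilon\to0}\liminf_{T\to\infty}R_\cvx(H_{\epsilon,T})/R^*(H_{\epsilon,T})\ge\kappa(c)$. \\[2pt]
(iii) Let $r<R_S$. If $\epsilon$ is small enough and then $T$ is large enough, almost surely every sequence of Frobenius penalties has
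$\liminf\KL(\hS)\ge r$ under $H_{\epsilon,T}$.
\end{theorem}
A vanishing fraction of large eigenvalues can thus remove the whole advantage of the Frobenius penalties over a rescaled $S_n$, while
the limiting loss of $\hS_\MP$ is $O(\epsilon)$.

\section{Appendix: Proofs and technical details}
\subsection*{\small \emph{Proofs of Lemmas \ref{Lem:mono} and \ref{Lem:limit}}}
The vector $(u_j-1)_j$ is a subgradient of $\Phi$ at $\widehat a$. Comparing $\widehat a$ with the vector obtained by swapping two
coordinates gives $(u_i-u_j)(\widehat a_i-\widehat a_j)\ge0$. So for $i<j$ we have $u_i\ge u_j$ if $\widehat a_i>\widehat a_j$. If instead
$\widehat a_i=\widehat a_j$, then $u_i/u_j=d_i/d_j\ge1$. This proves Lemma \ref{Lem:mono}.

Let $\zeta_j=p_j^\tran\Sigma p_j/d_j$. For the estimator \eqref{eq:form},
\begin{equation} \label{eq:KLu}
 \KL(\hS)=q^{-1}\sum_{j=1}^q(u_j\zeta_j-1-\log u_j)+q^{-1}\log\det W .
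\end{equation}
The $\zeta_j$ are the diagonal entries, in the basis $(p_j)$, of $S_n^{-1/2}\Sigma S_n^{-1/2}$, which has the same spectrum as $W^{-1}$.
By (F1) they are eventually bounded and bounded away from zero, as are the $d_j$. By (F2) and (F3),
$\int_0^s\zeta^{(q)}\to\int_0^s1/\xi$ for each $s$, so $\zeta^{(q)}\to1/\xi$ weakly in $L^2(0,1)$. The last term of \eqref{eq:KLu}
tends to $\int_0^1\log w$, and part (i) of Lemma \ref{Lem:limit} follows. For part (ii), take $M$ with $1/M<w_-<w_+<M$. Truncating the
$u_j$ to $[1/M,M]$ eventually does not increase \eqref{eq:KLu}, since the $j$th term is convex with its minimum at $1/\zeta_j$. Apply (i)
to the truncated divisors and let $M\to\infty$, using monotone convergence.

We record one more consequence. The sum of any $j$ diagonal entries of a symmetric matrix is at least the sum of its $j$ smallest
eigenvalues, with equality for $j=q$. In the limit this gives
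\begin{equation} \label{eq:Theta}
 \Theta(s)\equiv\int_0^s(1/\xi-1/w)\ \ge\ 0, \qquad \Theta(1)=0 .
\end{equation}

\subsection*{\small \emph{The geometry of the Mar\v{c}enko--Pastur equation}}
Put $c'=1-c$. Multiplying \eqref{eq:MPeq} by $\omega$ and taking imaginary parts gives
$\im z=\im\omega\,\{1-c\int t^2|\omega-t|^{-2}dH\}$. By the Cauchy--Schwarz inequality and continuity, $|\Gamma-1|\le\sqrt c$ on
the closed upper half plane. In particular $w_-\le\xi\le w_+$.

For almost every $s$, the point $y=y(s)$ has $f(y)>0$. At such a point write
\[ \Gamma=X-iv=ge^{-i\alpha}, \qquad V=c-|\Gamma-1|^2=2X-c'-g^2\ge0, \qquad D=V/g . \]
Then $v=\pi cyf(y)>0$, so $0<\alpha<\pi/2$ and
\begin{equation} \label{eq:ds}
 -\frac{d}{ds}\log y(s)=\frac{\pi c}{v}, \qquad g+\frac{c'}{g}=2\cos\alpha-D .
\end{equation}
Let $\delta=y/g^2$ be the eigenvalue chosen by the oracle. Then $\omega=\delta\,\overline\Gamma$ has argument $\alpha$, and
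\eqref{eq:MPeq} holds at $y$ by continuity. The imaginary parts of $\omega\Gamma$ and of $\Gamma$ give
\begin{equation} \label{eq:two}
 c\int\frac{t^2\,dH(t)}{|\omega-t|^2}=1, \qquad c\int\frac{t\,dH(t)}{|\omega-t|^2}=\frac1\delta .
\end{equation}

A subscript $0$ refers to the case $\Sigma=I$, at the same value of $s$. There $|\omega_0-1|^2=c$ by \eqref{eq:two}, so
$\Gamma_0=\overline\omega_0$, $V_0=0$ and $g_0^2=w$. As $s$ increases from $0$ to $1$, $\Gamma_0$ runs from right to left along the
arc bounding the half disc $\mathcal D=\{X-iv:\ V\ge0,\ v>0\}$.

\subsection*{\small \emph{Proof of Theorem \ref{Thm:cvx}}}
Let $u$ be non-increasing with values in a compact subset of $(0,\infty)$. The primitive of $1/\xi-\zeta^*$ is non-negative and vanishes at
$0$ and $1$, so integration by parts gives $\int u/\xi\ge\int u\zeta^*$. Equality holds for $u=1/\zeta^*$, which is constant on each
interval where the primitive is positive. Hence
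\[ R(u)\ge\int_0^1(u\zeta^*-1-\log u+\log w)\ge\int_0^1\log(w\zeta^*)=R(1/\zeta^*). \]
By truncation the same holds for all non-increasing $u$. The lower bound now follows from Lemma \ref{Lem:mono}, Helly's selection theorem
and Lemma \ref{Lem:limit}(ii).

For attainment we use the following lemma, which is needed again later.
\begin{lemma} \label{Lem:lasso}
Let $h_1\ge\cdots\ge h_q$ stay in a compact subset of $(0,\infty)$, with $h^{(q)}\to h$ in measure, and suppose $y/h$ is almost everywhere
equal to a non-increasing function. Then the minimizer of \eqref{eq:pen} for $\Pi_h=\sum_j(h_j-1)\log\lambda_j$ has $\KL(\hS)\to R(h)$.
\end{lemma}
\begin{proof}
The eigenvalues $\widehat\lambda_j$ minimize $\sum_j(d_j/\lambda_j+h_j\log\lambda_j)$ over $\lambda_1\ge\cdots\ge\lambda_q$. They are therefore the
least squares projection of $(d_j/h_j)$, with weights $h_j$, onto the non-increasing sequences \citep[section 1.5]{RWD}. In particular
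they stay in a compact subset of $(0,\infty)$. Since $d^{(q)}/h^{(q)}\to y/h$ in $L^2$, the distance to the projection tends to zero. So
$\widehat\lambda^{(q)}\to y/h$ and $u^{(q)}\to h$ in measure, and Lemma \ref{Lem:limit}(i) applies.
\end{proof}

We first check that $\delta(s)=y(s)/\xi(s)$ is non-increasing on a set of full measure. Take two points $y_1,y_2$ with $f>0$.
By \eqref{eq:MPeq}, the Cauchy--Schwarz inequality and \eqref{eq:two},
\[ |\Gamma_1-\Gamma_2|^2=|\omega_1-\omega_2|^2\,\Big|c\int\frac{t\,dH(t)}{(\omega_1-t)(\omega_2-t)}\Big|^2
 \le\frac{|\delta_1\Gamma_1-\delta_2\Gamma_2|^2}{\delta_1\delta_2}. \]
On expanding the squares, this becomes $(\delta_1-\delta_2)(y_1-y_2)\ge0$.

Now let $(s_0,s_1)$ be a maximal interval on which the convex minorant lies strictly below $\int_0^s1/\xi$, and let $\ell$ be the value of
$\zeta^*$ there. For $s$ in this interval, the average of $1/\xi$ is at least $\ell$ over $(s_0,s)$ and at most $\ell$ over $(s,s_1)$. Hence
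$\delta(s_0+)\ge\ell y(s_0+)$ and $\delta(s_1-)\le\ell y(s_1-)$. So on each such interval $y\zeta^*$ is non-increasing with values in
$[\delta(s_1-),\delta(s_0+)]$, and elsewhere it equals $\delta$ almost everywhere. Thus $y\zeta^*$ is non-increasing, and Lemma \ref{Lem:lasso}
applies with $h_j$ the average of $1/\zeta^*$ over $((j-1)/q,j/q)$. The function $\Pi_h$ is a maximum, over permutations, of linear functions of the
log eigenvalues, and so it is g-convex. It may be negative, but for a large constant $M$ the penalty $\max(\Pi_h+Mq,0)$ eventually has the same minimizer.

\subsection*{\small \emph{Proof of Lemma \ref{Lem:oracle}}}
Let $\Psi$ be holomorphic in a neighborhood of the disc $|\Gamma-1|\le\sqrt c$ and real on the real axis. Apply Cauchy's theorem to
$\Psi(\Gamma(z))/z$ on a half annulus centered at the origin, and let its radii tend to $0$ and $\infty$. Since $\Gamma(0)=c'$,
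$\Gamma(\infty)=1$, and $\Gamma$ is real at real points outside the support of $F$, we obtain
\begin{equation} \label{eq:cons}
 -\int_0^\infty\im\Psi(\Gamma(y))\,\frac{dy}{y}=\pi\{\Psi(1)-\Psi(c')\},
\end{equation}
which does not depend on $H$. For $\Psi(\Gamma)=\Gamma\log\Gamma$ we have $-\im\Psi=v(\log g+\alpha\cot\alpha)$. By \eqref{eq:ds},
$\int_0^1(\log g+\alpha\cot\alpha)\,ds$ is then the same for all $H$. The lemma follows, as $R^*=2\int_0^1\log(g_0/g)\,ds$.

\subsection*{\small \emph{Proof of Lemma \ref{Lem:key}}}
Let $Q=\pi c\int_0^s(1-c'/\xi)$. We must show that $Q\ge2k(\alpha)$. Let $L$ be a large real number, so that $\omega(L)$ is also real and large.
On the real axis $\im(\Gamma+c'/\Gamma)=-v(1-c'/g^2)$, and hence
\[ Q=\im\int_L^y\Big(\Gamma+\frac{c'}{\Gamma}\Big)\frac{dz}{z}, \]
where the path may be moved into the upper half plane. Now $dz/z=d\Gamma/\Gamma+d\omega/\omega$. Regard $\Gamma$ as a function of $\omega$
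through \eqref{eq:MPeq}, and put
\[ G_1=\Gamma-1, \qquad G_2=\frac{1-c'/\Gamma}{\omega}, \qquad\mbox{so that}\qquad \Gamma+\frac{c'}{\Gamma}=2-c+\omega G_1G_2 . \]
Using \eqref{eq:ds}, we get
\begin{equation} \label{eq:Q}
 Q=-(2\cos\alpha-D)\sin\alpha+(2-c)\alpha+\im\int_{\omega(L)}^{\omega}G_1G_2\,d\omega .
\end{equation}

Each $G_i$ has the form $\int(\omega-t)^{-1}d\mu_i(t)$, for a finite positive measure $\mu_i$ with compact support. For $G_1$, take
$d\mu_1=ct\,dH$. For $G_2$, let $G=c\int(\omega-t)^{-1}dH$, so that $\Gamma=c'+\omega G$ and $1/G_2=\omega+c'/G$. This shows that $G_2$ maps the
upper half plane into the lower one, and is real analytic at infinity with $\omega G_2\to c$. Nevanlinna's theorem then gives the representation.

For real $t$ let $\theta_t=\arg(\omega-t)\in(0,\pi)$, and define
\[ K(t,\tau)=\frac{\im\omega}{(\overline\omega-t)(\omega-\tau)}, \qquad \Delta=\arg K=\theta_t-\theta_\tau\in(-\pi,\pi), \qquad
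 J(\Delta)=\frac{\Delta}{\sin\Delta}. \]
Partial fractions, and the identity $(t-\tau)\im\omega=|\omega-t|\,|\omega-\tau|\sin\Delta$, give
\begin{equation} \label{eq:GG}
 \im\int_{\omega(L)}^{\omega}G_1G_2\,d\omega=\iint\frac{\theta_t-\theta_\tau}{t-\tau}\,d\mu_1(t)\,d\mu_2(\tau)
 =\iint|K|\,J(\Delta)\,d\mu_1\,d\mu_2 ,
\end{equation}
the integrands being defined by continuity at $t=\tau$. On the other hand, by \eqref{eq:ds},
\begin{equation} \label{eq:KK}
 \iint K\,d\mu_1\,d\mu_2=\im\omega\ \overline{G_1}G_2=\sin\alpha\,(g-e^{-i\alpha})\Big(1-\frac{c'}{g}e^{i\alpha}\Big)
 =\sin\alpha\,(ce^{i\alpha}-D).
\end{equation}

Let $E(\Delta)=J(\alpha)\cos(\Delta-\alpha)+J'(\alpha)\sin(\Delta-\alpha)$. We claim that $E\le J$ on $(-\pi,\pi)$. The Taylor coefficients of $J$ at zero are
non-negative, so $J\ge1$, $J''\ge0$ and $0\le J'(\alpha)\le J'(\pi/2)=1$. If $|\Delta-\alpha|\le\pi$, then
$J(\Delta)-E(\Delta)=\int_\alpha^\Delta\sin(\Delta-r)\{J''(r)+J(r)\}\,dr\ge0$. Otherwise $-3\pi/2<\Delta-\alpha<-\pi$, and then
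$E(\Delta)\le J'(\alpha)\le J(\Delta)$. This proves the claim, and in particular $E(0)\le1$.

Since $|K|E(\arg K)$ is a real linear function of $K$, it follows from \eqref{eq:KK} that \eqref{eq:GG} is at least
\[ \sin\alpha\,\{cE(\alpha)-DE(0)\}\ \ge\ c\alpha-D\sin\alpha . \]
Substituting this in \eqref{eq:Q} gives $Q\ge2\alpha-2\sin\alpha\cos\alpha=2k(\alpha)$. When $\Sigma=I$, both $\mu_i$ are point masses and $D=0$. Then
$\Delta=\alpha$ by \eqref{eq:KK}, and every step is an equality.

\subsection*{\small \emph{Proof of Theorem \ref{Thm:upper}(ii)}}
Applying Lemma \ref{Lem:key} to $H$ and to $\Sigma=I$, and using \eqref{eq:Theta}, we have for almost every $s$
\[ 0\le\Theta(s)\le\frac{2\{k(\alpha_0)-k(\alpha)\}}{\pi cc'} . \]
Since $k$ is strictly increasing, this shows that $\alpha\le\alpha_0$. By \eqref{eq:ds}, $-w'=\pi cg_0/\sin\alpha_0$. Integrating by parts and using
$g_0\le1+\sqrt c$,
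\begin{equation} \label{eq:Rw}
 R(w)=\int_0^1w\,\Theta'=-\int_0^1w'\,\Theta\le\frac{2}{1-\sqrt c}\int_0^1\frac{k(\alpha_0)-k(\alpha)}{\sin\alpha_0}\,ds .
\end{equation}
We have $k'(r)=2\sin^2r$, and so $k(r)\ge\frac23\sin^3r$. Hence, for $0<r\le\alpha_0$,
\[ \frac{k'(r)}{\sin\alpha_0}\le2\sin r\le\frac{3k(r)}{\sin^2r}=-3\,\frac{d}{dr}(r\cot r). \]
The integrand in \eqref{eq:Rw} is therefore at most $3(\alpha\cot\alpha-\alpha_0\cot\alpha_0)$, and Lemma \ref{Lem:oracle} completes the proof.

\subsection*{\small \emph{Locating the rank $s$ from the value of $\Gamma$}}
The other two parts of Theorem \ref{Thm:upper} depend on the following lemma. Let $N(y)$ be $c$ times the Mar\v{c}enko--Pastur mass of $(y,\infty)$,
so that $N(w(s))=cs$.
\begin{lemma} \label{Lem:rank}
For almost every $s$, \ (a) $v\le v_0$, \ (b) $|N(g^2)-N(g_0^2)|\le V$, \ and (c) $g\le8g_0$.
\end{lemma}
\begin{proof}
As in the derivation of \eqref{eq:Q}, and since $\Gamma/\omega=c'/\omega+G$,
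\[ \pi cs=\im\int_L^y\Gamma\,\frac{dz}{z}=-v+c'\alpha+c\int\theta_t\,dH(t). \]
The triangle with vertices $0$, $\omega$ and $t$ has angles $\alpha$, $\beta_t=\theta_t-\alpha$ and $\psi_t=\pi-\theta_t$ respectively. In these terms,
\begin{equation} \label{eq:s}
 \pi cs=\alpha-v+c\int\beta_t\,dH, \qquad \pi c(1-s)=v-c'\alpha+c\int\psi_t\,dH .
\end{equation}
By the law of sines, $t/(\overline\omega-t)=e^{i\theta_t}\sin\beta_t/\sin\alpha$ and $\omega/(\omega-t)=e^{-i\beta_t}\sin\psi_t/\sin\alpha$. So
\eqref{eq:MPeq} can be written in either of the forms
\[ c\int e^{i\beta_t}\sin\beta_t\,dH=\sin\alpha\,(g-e^{-i\alpha}), \qquad
 c\int e^{i\psi_t}\sin\psi_t\,dH=-\sin\alpha\,e^{-i\alpha}(\Gamma-c'). \]

If $\mu$ is a measure on $(0,\pi)$ with $\int e^{ir}\sin r\,d\mu=A$, then $\int r\,d\mu\ge|A|^2\arg A/\im A$, with equality for a point mass.
This is Jensen's inequality for the probability measure $\sin^2r\,d\mu/\im A$, because $r/\sin^2r$, as a function of $\cot r$, has second
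derivative $2k(r)\ge0$. Applying it to both parts of \eqref{eq:s} gives
\begin{equation} \label{eq:sand}
 \pi cs\ge B_1(\Gamma)\equiv\alpha-v+(c-V)\beta, \qquad \pi c(1-s)\ge B_2(\Gamma)\equiv v-c'\alpha+(b-c')\psi ,
\end{equation}
with equalities when $\Sigma=I$. Here
\[ Z=2X-c'=g^2+V, \qquad b=g^2/Z, \qquad \beta=\arg(\overline\Gamma-1)-\alpha, \qquad \psi=\pi-\alpha-\gamma, \]
with $\gamma=\arg(\overline\Gamma-c')$. These are smooth functions on $\mathcal D$, and $\beta,\psi,\gamma\in(0,\pi)$. They satisfy
$b-c'=|\Gamma-c'|^2/Z$ and
\[ \cot\beta=\frac{g-\cos\alpha}{\sin\alpha}, \qquad b=X+v\cot\psi, \qquad b\sin\psi=g\sin\gamma . \]
Using $d\arg(\overline\Gamma-a)=\{(X-a)\,dv-v\,dX\}/|\Gamma-a|^2$ for $a=0,c',1$, one finds
\begin{equation} \label{eq:dB}
 dB_1=-\beta\,dV-2\sin\alpha\,dg, \qquad dB_2=\psi\,db+v\,dZ/Z .
\end{equation}

(a) Hold $v$ fixed. Since $X-1\le(g-\cos\alpha)\cos\alpha$, and $r\cot r\le1$ on $(0,\pi)$, \eqref{eq:dB} gives
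\[ \frac{\partial B_1}{\partial X}=2\beta(X-1)-\sin2\alpha\le(\beta\cot\beta-1)\sin2\alpha\le0, \qquad
 \frac{\partial B_2}{\partial X}=\frac{2v(1-\psi\cot\psi)}{Z}\ge0 . \]
Let $\Gamma_0(s_1)$ and $\Gamma_0(s_2)$ be the right and left ends of the horizontal chord of $\mathcal D$ through $\Gamma$. By \eqref{eq:sand},
$\pi cs\ge B_1(\Gamma_0(s_1))=\pi cs_1$, and similarly $1-s\ge1-s_2$. So $s_1\le s\le s_2$, which means $v_0(s)\ge v$.

(b) Hold $g$ fixed. Then $\partial B_1/\partial V=-\beta\ge-\pi$ and $\partial B_2/\partial V=-(b\psi-v)/Z$. The latter is also at least $-\pi$.
Indeed, if $\psi>\pi/2$, then $b<X\le g$ and so $b\le g^2/b=Z$. If $\psi\le\pi/2$, then
$b\psi-v\le X\psi\le\frac\pi2g\sin\psi\le\frac\pi2g^2/b=\frac\pi2Z$. Now compare $\Gamma$ with the point of the arc $V=0$ having the same modulus.
By \eqref{eq:sand}, $cs\ge N(g^2)-V$ and $c-cs\ge c-N(g^2)-V$.

(c) The second inequality in \eqref{eq:sand} can be written $\pi(1-cs)\ge v+c'\gamma+b\psi$. The right side is at least $\pi g/4$, as is seen from three cases.
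If $\psi\ge\pi/2$, use $b\ge g^2/(2X)\ge g/2$. If $\gamma\ge\pi/2$, then $X\le c'$ and $v+c'\gamma\ge v+X\ge g$. Otherwise
$\pi/2-\alpha<\gamma<\pi/2$, and $v+b\psi\ge g(\sin\alpha+\sin\gamma)\ge g$. Thus $1-cs\ge g/4$. On the other hand,
$-dN(g_0^2)/dg_0=(2/\pi)\sin\alpha_0\le2$, and $c'\le2(1-\sqrt c)$. Therefore $1-cs\le c'+2\{g_0-(1-\sqrt c)\}\le2g_0$.
\end{proof}

\subsection*{\small \emph{Proof of Theorem \ref{Thm:upper}(i) and (iii)}}
By \eqref{eq:ds} and Lemma \ref{Lem:rank}(a), $(\log y)'\le(\log w)'$ almost everywhere. Since $\log y$ is decreasing and $\log w$ is absolutely continuous, $y/w$ is
non-increasing. Part (i) now follows from Lemma \ref{Lem:lasso}.

For part (iii), let $\chi=g_0/g$, so that $R(w)-R^*=\int_0^1\rho(\chi^2)\,ds$. If $w_-\le r_1^2\le y\le r_2^2\le w_+$ with $r_1,r_2>0$, then
$w_+-y\ge(r_2^2-y)w_+/r_2^2$. Hence
\[ N(r_1^2)-N(r_2^2)\ge\frac{1+\sqrt c}{r_2}\int_{r_1^2}^{r_2^2}\frac{\{(r_2^2-y)(y-r_1^2)\}^{1/2}}{2\pi y}\,dy
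 =\frac{(1+\sqrt c)(r_2-r_1)^2}{4r_2}. \]
Together with Lemma \ref{Lem:rank}(b), this gives
\[ \frac{(\chi-1)^2}{\max(1,\chi)}\le\frac{4D}{1+\sqrt c}. \]
By \eqref{eq:ds}, $D\le2-2\sqrt{c'}\le2c\le1+\sqrt c$, and so $\chi<6$. By Lemma \ref{Lem:rank}(c), $\chi\ge1/8$. Now $\rho(\chi^2)=(\chi-1)^2+2\rho(\chi)$.
For $\chi\ge1$ we have $\rho(\chi)\le(\chi-1)^2/\chi$. For $1/8\le\chi<1$, the ratio $\rho(\chi)/(\chi-1)^2$ is largest at $\chi=1/8$, where it is less than $2$.
In either case
\begin{equation} \label{eq:pt}
 \rho(\chi^2)\le\frac{8(\chi-1)^2}{\max(1,\chi)}\le\frac{32D}{1+\sqrt c}.
\end{equation}

It remains to compare $\int_0^1D\,ds$ with $R^*$. On the disc $|\Gamma-1|\le\sqrt c$, define
\[ U=-v\{(2+\sqrt c)\log g^2+D\}, \qquad\mbox{where}\quad vD=g\sin2\alpha-(g^2+c')\sin\alpha . \]
In the polar coordinates $(g,\alpha)$, the Laplacian of $U$ is
\[ g^{-1}\sin\alpha\,\{6\cos\alpha+3g-c'/g-4(2+\sqrt c)\}, \]
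which is non-positive on $\mathcal D$ because $g\le1+\sqrt c$. Let $\widetilde U$ be the harmonic function on the disc with the same boundary values as $U$.
These values are real analytic and odd in $v$, so $\widetilde U=-\im\Psi$ for some $\Psi$ to which \eqref{eq:cons} applies. Both functions vanish on
the real axis, so $U\ge\widetilde U$ on $\mathcal D$ by the minimum principle, with equality on the arc. By \eqref{eq:cons},
$\int_0^1(U/v)\,ds$ is therefore smallest when $\Sigma=I$. This says that $\int_0^1D\,ds\le(2+\sqrt c)R^*$. With \eqref{eq:pt},
\[ R(w)\le\Big\{1+\frac{32(2+\sqrt c)}{1+\sqrt c}\Big\}R^* . \]
The factor is below $50$ when $\sqrt c\ge0.9$. When $\sqrt c\le0.9$, part (ii) gives the factor $30$.

\subsection*{\small \emph{Proof of Theorem \ref{Thm:ex}}}
Take $\epsilon<1/2$. Let $t(s)=T$ for $s<\epsilon$ and $t(s)=1$ for $s>\epsilon$. Since $F$ depends only on $c$ and $H$, we may derive its properties by supposing that
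every eigenvalue of $\Sigma$ is $1$ or $T$. The matrix $S_n$ has the same spectrum as $W^{1/2}\Sigma W^{1/2}$, which is $W$ plus a positive semi-definite
matrix of rank $\epsilon q+o(q)$. Hence
\begin{equation} \label{eq:yy}
 w_-\le y(s)/t(s)\le w_+, \qquad\mbox{and}\qquad w(s)\le y(s)\le w(s-\epsilon)\quad\mbox{for } s>\epsilon .
\end{equation}

(i) Since $\det S_n=\det\Sigma\det W$, we have $R^*=\int_0^1\log\{\delta(s)/t(s)\}\,ds$. Let $T\to\infty$. By \eqref{eq:yy}, $|\omega|=y/g$ is uniformly bounded
for $s>\epsilon$, and is uniformly of order $T$ for $s<\epsilon$. The first identity in \eqref{eq:two} reads $P_1+P_T=1$, with
$P_1=c(1-\epsilon)|\omega-1|^{-2}$ and $P_T=c\epsilon T^2|\omega-T|^{-2}$. The second reads $1/\delta=P_1+P_T/T$. For $s>\epsilon$ we get $P_T\to c\epsilon$, and so
$\delta\to1/(1-c\epsilon)$. For $s<\epsilon$ we get $P_1=O(T^{-2})$, and so $\delta/T\to1$. Both limits are uniform in $s$, which proves (i).

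For $s<\epsilon$, \eqref{eq:MPeq} also gives $|\Gamma-1|\le(c\epsilon P_T)^{1/2}+(cP_1)^{1/2}$. For $s>\epsilon$, use $\xi=y/\delta$, \eqref{eq:yy} and the uniform continuity of $w$.
It follows that, as $T\to\infty$ and then $\epsilon\to0$,
\begin{equation} \label{eq:xi}
 \operatorname*{ess\,sup}_{s<\epsilon}|\xi(s)-1|\to0, \qquad \operatorname*{ess\,sup}_{s>\epsilon}|\xi(s)-w(s)|\to0 .
\end{equation}

(ii) Fix $1<a<a'<w_+$, and choose $s_0>0$ with $w(s_0)>a'$. Let $u$ be non-increasing. If $u(\epsilon)\ge a$, then by \eqref{eq:xi},
$\int_0^\epsilon\rho(u/\xi)\ge\epsilon\{\rho(a)-o(1)\}$. If $u(\epsilon)<a$, then $u/\xi\le a/a'$ on $(\epsilon,s_0)$, and so
$\int\rho(u/\xi)\ge(s_0-\epsilon)\rho(a/a')$, which exceeds $\epsilon\rho(a)$ for small $\epsilon$. By (i), $R^*=c\epsilon\{1+o(1)\}$. The lower limit in (ii) is
thus at least $1+\rho(a)/c$. Now let $a\to w_+$.

(iii) For any Frobenius penalty the minimizer satisfies $u_j=1+2\eta\{\log(d_j/u_j)-m\}$. In the shape version, $m$ is the mean of the fitted log eigenvalues. So
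\begin{equation} \label{eq:frob}
 u_i-u_j=2\eta\{\log(d_i/d_j)-\log(u_i/u_j)\}.
\end{equation}
Take a subsequence along which $\KL(\hS)$ tends to its lower limit and $u^{(q)}$ converges pointwise to a non-increasing $u$. We may suppose that this lower limit is at
most $R_S$, so that $\int\rho(u/\xi)\le R_S$ by Lemma \ref{Lem:limit}(ii). By monotonicity, $1/M<u(1/2)\le u(\epsilon/2)<M$ for some $M$ depending only on $\epsilon$ and $c$.
Apply \eqref{eq:frob} at the ranks $\epsilon/2$ and $1/2$. For large $T$ this gives
\[ \limsup2\eta\le\frac{M}{\log(Tw_-/w_+)-2\log M}. \]
Applying \eqref{eq:frob} at two ranks in $(\epsilon,1)$, where $d_i/d_j$ is asymptotically at most $w_+/w_-$, now shows that $u$ varies by $O(1/\log T)$ over that interval. Hence
\[ \liminf\KL(\hS)\ \ge\ \min_{a>0}\int_\epsilon^1\rho(a/\xi)\,ds-O(1/\log T), \]
where the implied constant depends only on $\epsilon$ and $c$. By \eqref{eq:xi}, the right side tends to $R_S$ as $T\to\infty$ and then $\epsilon\to0$.

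\end{document}
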